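# GreedyML: An Elementary Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the approximation guarantee of GreedyML, the parallel algorithm of Gopal, Ferdous, Maji, and Pothen (2024) for monotone submodular maximization under a hereditary constraint. They show that if Greedy is $\alpha$-approximate, then GreedyML with $m$ machines and branching factor $b$ is $b\alpha/(m+b)$-approximate in expectation.

Their analysis extends that of Barbosa, Ene, Nguyen, and Ward (2015), and it depends on the convexity of the Lovász extension. We use one telescoping sum and one modified run of Greedy to reduce the theorem to two linear inequalities in a single number. The argument yields the slightly better ratio $b\alpha/(m+b-1)$.

## 1 Introduction

We present an elementary analysis of GreedyML [5], a distributed memory algorithm for constrained submodular maximization. It scatters the data at random over $m$ machines and runs Greedy on each. The partial solutions are then merged $b$ at a time along an *accumulation tree*, so that no machine has to hold more than $b$ of them. The main theorem of Gopal et al. [5, Theorem 4] states that the expected value of the output is at least $b\alpha/(m+b)$ times the optimum.

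Our proof gives the elements fixed weights that add up to the optimal value (for this overview, let $f(\emptyset)=0$). On any input, Greedy earns at least $\alpha$ times the weight of that input. Let $\mu$ be the expected weight of one machine's solution. Merging $b$ solutions produces an input of expected weight $b\mu$, which is good when $\mu$ is large. On the other hand, one machine's solution is exactly what Greedy returns on the *whole* ground set after a set of expected weight $(m-1)\mu$ is deleted, which is good when $\mu$ is small. Eliminating $\mu$ proves the theorem.

The proof consists of Section 4 and Appendix A, and it invokes no outside result.

## 2 Background and Related Work

**Submodular functions.** Throughout, $V$ is a finite set and $f\colon 2^V\to\mathbb R_{\ge 0}$ is monotone and *submodular*. The latter means that
$$
f(A\cup\{e\})-f(A)\ \ge\ f(B\cup\{e\})-f(B)\qquad\text{whenever } A\subseteq B\subseteq V,\ e\in V\setminus B .
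$$
The feasible sets form a nonempty *hereditary* family, that is, one closed under taking subsets. We fix a feasible set $OPT$ of maximum value.

**The Greedy algorithm.** Call $e\notin S$ a *candidate* for $S$ if $S\cup\{e\}$ is feasible and the gain $f(S\cup\{e\})-f(S)$ is positive. The *best* candidate in a set is the one with the largest gain, with ties broken by a fixed order on $V$. For $U\subseteq V$, the algorithm $\mathrm{Greedy}(U)$ starts from $S=\emptyset$ and adds the best candidate in $U$ until $U$ has none. It is *$\alpha$-approximate* if
$$
f(\mathrm{Greedy}(U))\ \ge\ \alpha f(A)\qquad\text{for every } U\subseteq V \text{ and every feasible } A\subseteq U. \tag{1}
$$

The earlier proofs rely on the same conventions. Both [2] and [5] use the guarantee in the form (1), and consistent tie-breaking is implicit in [2, Lemma 2] and [5, Lemma 1]. Appendix B shows that the theorem is false if ties may be broken arbitrarily.

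### 2.1 Related Work

**RandGreedi and GreedyML.** Barbosa et al. [2] proved the ratio $\alpha/2$ for RandGreedi, which merges all $m$ solutions in one step. Gopal et al. [5] carried that argument over to the first level of the accumulation tree. It is the simplest earlier proof that we know, and it has four steps.

1. A stability lemma shows that elements which Greedy rejects when offered one at a time are also rejected when offered together.
2. A vector $p$ records, for each $e\in OPT$, the probability that Greedy accepts $e$ when it is added to a random sample.
3. Convexity of the Lovász extension $\widehat f$, with Jensen's inequality and a scaling property, bounds a leaf solution in terms of $\widehat f(1_{OPT}-p)$ and a merged solution in terms of $\widehat f(p)$.
4. Convexity and scaling are applied again to combine the two bounds.

We keep from [2] the plan of balancing a leaf solution against a merged solution, and from [5] the observation that the first level suffices. We do not need the extension, its convexity theorem, or the vector $p$. One run of Greedy replaces the separate trial runs for the elements of $OPT$, so no lemma is needed to combine those runs.

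**Other work.** Both of our tools are known. The weights in Lemma 1 are the marginal values used by Edmonds [3]. Mirrokni and Zadimoghaddam [8, Lemma 2.2] use them to analyze distributed Greedy under a cardinality constraint, where they obtain the ratio $0.27$.

Revealing whether an element is in the sample only when Greedy wants it is the device behind the sampling lemma of Karger, Klein, and Tarjan [6]. Feldman, Harshaw, and Karbasi [4] apply it to submodular Greedy on a single sample, under $k$-extendible constraints. Assadi, Bateni, and Mirrokni [1] use a related accounting of free and blocked edges for distributed weighted matching. Our contribution is to combine the weights and the deferred sampling into a proof for all hereditary constraints.

Lucic et al. [7] study a different multilevel algorithm, which repartitions the data in every round. Their analysis for hereditary constraints also uses the Lovász extension.

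## 3 Description of the Algorithm

We recall GreedyML from [5]. The machines are numbered $0,\dots,m-1$, and the branching factor satisfies $2\le b\le m$.

**Accumulation tree.** Let $L=\lceil\log_b m\rceil$. The tree $T(m,L,b)$ has a node $(\ell,i)$ for every level $0\le \ell\le L$ and every machine $i$ divisible by $b^\ell$. For $\ell\ge1$, the children of $(\ell,i)$ are those pairs $(\ell-1,\ i+jb^{\ell-1})$ with $0\le j<b$ that are nodes.

**Randomness.** Each element $e$ is sent to a machine $r(e)$ chosen uniformly and independently. Machine $i$ receives $P_i=\{e: r(e)=i\}$. All probabilities and expectations refer to the choice of $r$.

**Recurrence relation.** The solution of leaf $(0,i)$ is $S_i=\mathrm{Greedy}(P_i)$. An internal node $(\ell,i)$ runs Greedy on the union of its children's solutions. It keeps either the result or the solution of $(\ell-1,i)$, whichever has the larger value. The output $\mathrm{GreedyML}(V)$ is the solution of the root $(L,0)$.

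Node $(1,0)$ runs Greedy on $D=S_0\cup\dots\cup S_{b-1}$, and values never decrease along the path $(0,0),(1,0),\dots,(L,0)$. Hence
$$
f(\mathrm{GreedyML}(V))\ \ge\ \max\{f(S_0),\ f(\mathrm{Greedy}(D))\}. \tag{2}
$$

## 4 Analysis of the Algorithm

Theorem 3 follows from two lemmas, whose short proofs are in Appendix A. Lemma 1 bounds the value of Greedy by an additive function of its input. Lemma 2 expresses a leaf solution as the Greedy solution of the ground set with some elements deleted.

List $OPT=\{o_1,\dots,o_k\}$ in any fixed order and let $O_j=\{o_1,\dots,o_j\}$, with $O_0=\emptyset$. Define the weights
$$
w(o_j)=f(O_j)-f(O_{j-1}),\qquad w(e)=0\ \text{ for } e\notin OPT,
$$
and write $w(U)=\sum_{e\in U}w(e)$. The weights do not depend on $r$, and $f(\emptyset)+w(V)=f(OPT)$.

**Lemma 1.** *If Greedy is $\alpha$-approximate, then $f(\mathrm{Greedy}(U))\ge\alpha\,\bigl(f(\emptyset)+w(U)\bigr)$ for every $U\subseteq V$.*

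Next, run Greedy on all of $V$, but delete any chosen element that turns out not to be on machine $0$:

> Start with $S=X=\emptyset$. While $V\setminus X$ contains a candidate for $S$, take the best such candidate $e$ and read $r(e)$. If $r(e)=0$, add $e$ to $S$. Otherwise add $e$ to $X$.

Each element is taken at most once, so the run terminates.

**Lemma 2.** *At the end of this run,*

*(a) $S=S_0=\mathrm{Greedy}(V\setminus X)$, and*

*(b) $\Pr[e\in X]=(m-1)\Pr[e\in S_0]$ for every $e\in V$.*

**Theorem 3.** *If Greedy is $\alpha$-approximate, then GreedyML on the accumulation tree $T(m,L,b)$ satisfies*
$$
\mathbb E\bigl[f(\mathrm{GreedyML}(V))\bigr]\ \ge\ \frac{b\,\alpha}{m+b-1}\,f(OPT)\ \ge\ \frac{b\,\alpha}{m+b}\,f(OPT).
$$

*Proof.* Let $F=\mathbb E[f(\mathrm{GreedyML}(V))]$ and $\mu=\mathbb E[w(S_0)]$.

By Lemma 2, we have $S_0=\mathrm{Greedy}(V\setminus X)$ and $\mathbb E[w(X)]=(m-1)\mu$. So (2) and Lemma 1 with $U=V\setminus X$ give
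$$
F\ \ge\ \alpha\bigl(f(OPT)-(m-1)\mu\bigr). \tag{3}
$$
The sets $S_0,\dots,S_{b-1}$ are disjoint and identically distributed, so $\mathbb E[w(D)]=b\mu$. Since $f(\emptyset)\ge0$, (2) and Lemma 1 with $U=D$ give
$$
F\ \ge\ \alpha\, b\,\mu. \tag{4}
$$
Adding $b$ times (3) to $m-1$ times (4) cancels $\mu$ and leaves $(m+b-1)F\ge b\,\alpha f(OPT)$. ∎

## 5 Conclusion and Future Work

The guarantee of GreedyML comes down to one comparison. In expectation, a leaf loses $m-1$ times the weight it selects, while its parent collects $b$ times that weight. The output of RandGreedi also satisfies (2), with $b=m$, so the same proof gives it the ratio $\alpha m/(2m-1)$ in place of $\alpha/2$.

Like the original proof, ours takes no credit for the merges above level one. It therefore does not settle whether those merges improve the worst-case dependence on $m/b$.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

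Add the elements of $U\cap OPT$ in their listed order. By submodularity,
$$
f(U\cap OPT)-f(\emptyset)=\sum_{j:\,o_j\in U}\bigl(f(U\cap O_j)-f(U\cap O_{j-1})\bigr)\ \ge\ \sum_{j:\,o_j\in U}w(o_j)=w(U).
$$
The set $U\cap OPT$ is feasible because the constraint is hereditary. Now apply (1) with $A=U\cap OPT$. ∎

### A.2 Proof of Lemma 2

(a) The final sets satisfy $S\subseteq P_0\subseteq V\setminus X$. Let $U$ be either $P_0$ or $V\setminus X$. Each element added to $S$ lies in $U$ and was the best candidate in a superset of $U$, so it was also the best candidate in $U$. When the run stops, $U$ contains no candidate. Thus $\mathrm{Greedy}(U)$ makes the same additions in the same order and returns $S$.

(b) Until it takes $e$, the run reads only the entries $r(e')$ with $e'\ne e$. Whether it ever takes $e$ is therefore determined by those entries, and is independent of $r(e)$. If $q$ is the probability that it takes $e$, then $\Pr[e\in S]=q/m$ and $\Pr[e\in X]=q(m-1)/m$. Since $S=S_0$, the claim follows. ∎

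## Appendix B: Tie-Breaking

This appendix is not used in the proof. The need for consistent tie-breaking is noted in [8], where the observation is credited to Ashwinkumar and Karbasi. Here is an explicit example.

Take five disjoint blocks, each with one *good* element and $N$ *decoys*. A set is feasible if it has at most one element from each block. Let $f(S)$ be the number of good elements in $S$, plus $1$ if $S$ contains a decoy. Then $f$ is monotone submodular, the constraint is a matroid, and $f(OPT)=5$. For such problems Greedy is $1/2$-approximate however ties are broken [9]. With $b=m$, the bound of [5] is therefore $5/4$.

All singletons have value $1$. Suppose that whenever its input has exactly one good element and some decoy from the same block, Greedy starts with such a decoy. That good element can then no longer be added.

Except with probability at most $10/m+5(1-1/m)^N$, the good elements land on five different machines, each with a decoy from its own block. In that case only decoys survive the leaves, and the output has value at most $1$. The expected value is thus at most $1+40/m+20(1-1/m)^N$, which is below $5/4$ for $m=200$ and large $N$.
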